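# PROJECTION PURSUIT WITH FREE DIRECTIONS: EXACT ERRORS AND THE RANGE OF THE DUALITY WITH KERNEL METHODS

Claude

*Autonomous unpublished manuscript*

Projection pursuit regression fits a sum of ridge functions whose directions are chosen to suit the target. Using Gaussian measure in the plane, and equally spaced directions in place of chosen ones, Donoho and Johnstone found that projection and kernel methods succeed on different functions. Is this true of projection pursuit itself? Does it persist in higher dimensions?

We treat the unrestricted problem, using a sequential test that eliminates one direction at a time. In the plane, the best $n$-term fit to a homogeneous harmonic polynomial of degree $m$ leaves exactly the fraction $\mathbb P\{\mathrm{Bin}(m-1,\frac12)\ge n\}$ of its variance unexplained. For $m\ge 2n+4$, no polynomial of degree at most $m$ is harder. The optimal directions coalesce, and equal spacing can be exponentially worse. The threshold $n\approx m/2$, below which no harmonic polynomial can be fitted, is the same in every fixed dimension. We then determine the rate exponent for every planar function of positive smoothness, and prove that no such function obtains a dimensionality reduction from both methods. This duality fails in every higher dimension: there, projection pursuit attains the optimal exponent on the classes that favor kernels.

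*Key words and phrases.* Projection pursuit regression, kernel smoothing, ridge functions, harmonic functions, inverse theorems, low-rank tensor approximation.

**1. Introduction.** Projection pursuit regression (PPR) [Friedman and Stuetzle (1981)] approximates a function on $\mathbb R^d$ by a sum of ridge functions,

$$g(x)=\sum_{i=1}^n g_i(\theta_i\cdot x).\tag{1.1}$$

Let $\|\cdot\|$ be the norm of $L^2(\Phi_d)$, where $\Phi_d$ is standard Gaussian measure. Let $E_n(f)$ be the infimum of $\|f-g\|$ over all real unit vectors $\theta_i$ and all $g_i\in L^2(\Phi_1)$. The terms may be arbitrarily large and the directions arbitrarily close. Thus $E_n(f)$ bounds from below the error of every $n$-term fit, whatever algorithm and data produced it.

Donoho and Johnstone (1989), cited below as DJ, asked which functions favor PPR and which favor kernel approximation (KA). For $d=2$ they found radial functions easy and harmonic functions hard for ridge sums, with the roles reversed for kernels. They concluded that a function cannot gain from both methods.

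Their analysis leaves three matters open. First, it uses equally spaced directions; they conjectured that this loses nothing for harmonic polynomials whose degree is a power of 2. Second, the incompatibility they proved (their Proposition 5.2) is between two smoothness conditions, each only sufficient for a gain. Third, it is confined to the plane; they expected harmonic functions to remain hard in higher dimensions.

Table 1 shows how much the choice of directions matters in their leading example. Twelve equally spaced directions explain 0.05% of the variance. Twelve free directions explain 98%.

TABLE 1
*Fraction of variance explained for* $\operatorname{Re}(x_1+ix_2)^{16}$, *from DJ's formula* (1.4) *and from Theorem* 1.1.

| Directions | Equally spaced | Free |
|---|---|---|
| 4 | 0.0001 | 0.0176 |
| 6 | 0.0001 | 0.1509 |
| 8 | 0.0002 | 0.5000 |
| 10 | 0.0001 | 0.8491 |
| 12 | 0.0005 | 0.9824 |
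| 14 | 0.0083 | 0.9995 |

Write $f=\sum f_{(m)}$ for the expansion of $f$ by Hermite degree, and $P_mf=\sum_{k\le m}f_{(k)}$. Let $B_m$ be binomial$(m,\frac12)$. Let $Y_{m,d}$ be a sum of independent Bernoulli variables with means $j/(2j+d-2)$, $1\le j<m$. In particular, $Y_{m,2}$ has the law of $B_{m-1}$.

THEOREM 1.1. (a) *If $f$ is a real harmonic polynomial on $\mathbb R^2$, homogeneous of degree $m\ge1$, then*

$$E_n(f)^2=\mathbb P(B_{m-1}\ge n)\,\|f\|^2.\tag{1.2}$$

(b) *If $m\ge2n+4$, every real polynomial on $\mathbb R^2$ of degree at most $m$ satisfies* (1.2) *with $\le$ in place of equality.*

(c) *For every $d\ge2$ and every harmonic $f\in L^2(\Phi_d)$,*

$$E_n(f)^2\ge\sum_m\mathbb P(Y_{m,d}\ge n)\,\|f_{(m)}\|^2.$$

For fixed $d$, the mean of $Y_{m,d}$ is $m/2-O(\log m)$. By Hoeffding's inequality, $(\frac12-\varepsilon)m$ ridge functions explain an exponentially small part of any homogeneous harmonic polynomial of degree $m$. By (a), the constant $\frac12$ cannot be raised in any dimension.

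The method also applies to general functions in the plane. With $X\sim\Phi_d$, put

$$F(z)=\mathbb E\,f(X)e^{z\cdot X-z\cdot z/2},\qquad \nu_f(dz)=\pi^{-d}|F(z)|^2e^{-|z|^2}dz,\qquad z\in\mathbb C^d.\tag{1.3}$$

The measure $\nu_f$ has mass $\|f\|^2$. At $z=\eta+i\xi$ it records the energy of $f$ near location $2\eta$ and frequency $\xi$.

For $d=2$, a *tube of size* $a\ge1$ is a set $\{z:|u\cdot z|^2\le a\}$, where $u$ is a real unit vector. Let $\tau_n(f)^2$ be the infimum of the $\nu_f$-mass outside a union of tubes whose sizes add up to at most $n$. Define the smoothness of $f$ by

$$p^*(f)=\sup\Big\{p:\sum_m m^p\|f_{(m)}\|^2<\infty\Big\}.$$

THEOREM 1.2. *There is an absolute constant $C$ with the following property. Let $d=2$, $\|f\|=1$, $M\ge3$ and $\delta=\|f-P_Mf\|+1/M$. If $n'\ge Cn\log^4M$, then*

$$\tau_{n'}(f)\le E_n(f)+C\delta,\qquad E_{n'}(f)\le\tau_n(f)+C\delta.$$

*Hence, if $p^*(f)>0$,*

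$$\sup\{s:E_n(f)=O(n^{-s})\}=\sup\{s:\tau_n(f)=O(n^{-s})\}.$$

No tail condition is imposed on $f$.

To compare PPR with kernels, let $\mathcal S_tf(x)=\mathbb Ef(x+\sqrt tX)$, fix an integer $r\ge1$, and set

$$K_\sigma f=f-(I-\mathcal S_{\sigma^2})^rf,\qquad b(f,\sigma)=\sup_{0<s\le\sigma}\|f-K_sf\|\in[0,\infty].$$

Here $K_\sigma$ is convolution with an isotropic kernel of order $2r$, which is Gaussian when $r=1$.

We use DJ's measures of complexity. A sum of $n$ ridge polynomials of degree at most $m$ has complexity $N=nm$, and $K_\sigma f$ has complexity $N=\sigma^{-2d}$. Let $\mathcal E_N(f)$ be the best error among ridge sums of complexity at most $N$, with free directions. If $\rho^*$ is the supremum of those $\rho$ for which a method has squared error $O(N^{-\rho})$, its *effective dimensionality* at $f$ is $d^*=p^*(f)/\rho^*$. Polynomial approximation has $d^*=d$.

THEOREM 1.3. *For every $f\in L^2(\Phi_2)$ and $n\ge r$,*

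$$\|f-P_{3n+2r}f\|\le C(r)\{E_n(f)+b(f,n^{-1/2})\}.\tag{1.4}$$

*Hence, if $0<p^*(f)<\infty$, at most one of PPR and KA has $d^*<2$ at $f$.*

So DJ's conclusion holds in the plane, for each function and with the directions optimized. In higher dimensions it does not. Consider their class of functions with extra Laplacian smoothness, normalized as

$$\mathscr L_{pr}=\Big\{f:\sum_m(1+m)^p\|f_{(m)}\|^2\le1,\ \|\Delta^rf\|\le1\Big\}.$$

THEOREM 1.4. *If $p/2\le r\le p$, then $\sup_{\mathscr L_{pr}}\mathcal E_N(f)^2=N^{-p/d^*+o(1)}$, where*

$$d^*=\begin{cases}2,&d=2,\\ d-2+p/r,&d\ge3.\end{cases}$$

*For $d\ge3$, no sequence of $N$-dimensional linear spaces has a better exponent on $\mathscr L_{pr}$.*

The closest earlier work is that of Oskolkov (2008), who studied free directions for radial and harmonic functions under uniform measure on the disc. He discovered the use of coalescing directions, and showed that there they almost square the order of approximation of harmonic functions. Under Gaussian measure, we find that they save only a factor of 2 in the number of terms. The case $n=1$ of Theorem 1.1(a) and (b) is stated in Section 4 of DJ; see also Agrachev, Kozhasov and Uschmajew (2020). That exact representation in (a) needs $m$ terms follows from a theorem of Sylvester [see Reznick (2013)].

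*Contents.* Section 2 introduces the elimination test. Sections 3–6 prove the four theorems in order. Sections 7 and 8 discuss limitations and related work.

Throughout, $z\cdot w=\sum z_iw_i$, without conjugation. Targets are real, but complex functions are used in proofs; taking the real part of a ridge sum never increases its error. The constants $C$ and $c$ may change from line to line.

**2. Sums of ridge functions and sequential elimination.** We first recall how ridge sums become tensors of low rank. We then give one tool for lower bounds and one for upper bounds.

2.1. *Hermite expansions and tensors.* The facts in this subsection are standard; see Bargmann (1961) for the transform (1.3). It sends the Hermite polynomial $H_{\mathbf k}$ to $z^{\mathbf k}$, commutes with differentiation and fixes harmonic polynomials. Give the transforms the inner product inherited from $L^2(\Phi_d)$. This inner product is invariant under unitary changes of $z$, and multiplication by $z_i$ is adjoint to $\partial_i$.

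Let $\mathscr P_m^0$ be the space of pure Hermite degree $m$. If $f\in\mathscr P_m^0$, then

$$F(z)=T(z,\dots,z)/\sqrt{m!}$$

for a unique symmetric tensor $T\in(\mathbb C^d)^{\otimes m}$, and $\|T\|=\|f\|$. The tensor of $\Delta f$ is $\sqrt{m(m-1)}\operatorname{tr}T$, where $\operatorname{tr}$ contracts the last two slots. For $g$ as in (1.1), the tensor of $g_{(m)}$ lies in

$$V_m=\operatorname{span}\{\theta_1^{\otimes m},\dots,\theta_n^{\otimes m}\}.$$

Let $\mathscr H_{m,j}$ consist of the functions with transform $(z\cdot z)^jh(z)$, where $h$ is harmonic and homogeneous of degree $m-2j$. These spaces give an orthogonal decomposition of $\mathscr P_m^0$. The Laplacian maps $\mathscr H_{m,j}$ into $\mathscr H_{m-2,j-1}$, and

$$\|\Delta f\|^2=2j(2m-2j+d-2)\|f\|^2,\qquad f\in\mathscr H_{m,j}.\tag{2.1}$$

Consequently, for every $d\ge1$,

$$\|\Delta f\|^2\le m(m+d-2)\|f\|^2,\qquad f\in\mathscr P_m^0.\tag{2.2}$$

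Finally, if $f$ and the distribution $\Delta^rf$ are both in $L^2(\Phi_d)$, integration by parts gives $\Delta^rf_{(m)}=(\Delta^rf)_{(m-2r)}$.

2.2. *The elimination test.* Fix $\theta_1,\dots,\theta_n$, and put $\theta_j=\theta_n$ for $j>n$. Let

$$A_j^0=\theta_j\theta_j^t,\qquad A_j^1=I-A_j^0.$$

We inspect the slots of a tensor in order. Each is tested against $\theta_1$ until the first outcome 1, called a *miss*. We then test against $\theta_2$ until the next miss, and so on.

Formally, for a word $w\in\{0,1\}^t$ with $t\le m$, define

$$\Pi_w=A_{j_1}^{w_1}\otimes\cdots\otimes A_{j_t}^{w_t}\otimes I^{\otimes(m-t)},\qquad j_s=1+w_1+\dots+w_{s-1}.$$

These are orthogonal projections, and $\Pi_w=\Pi_{w0}+\Pi_{w1}$ for $t<m$. A unit tensor $T$ therefore defines a random word $W$ of length $m$, which begins with $w$ with probability $\|\Pi_wT\|^2$. Denote its law by $\mathbb P_T$ and its number of misses by $\#W$.

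LEMMA 2.1. *If $w$ has at least $n$ misses, then $\Pi_w$ vanishes on $V_m$. Hence, for every unit tensor $T$,*

$$\operatorname{dist}(T,V_m)^2\ge\mathbb P_T(\#W\ge n).$$

PROOF. For each $j\le n$, the factor of $\Pi_w$ at the $j$th miss is $A_j^1$, which annihilates $\theta_j$. This proves the first claim. Let $\Pi$ be the sum of the $\Pi_w$ over words of length $m$ with at least $n$ misses. It is an orthogonal projection, so $\|T-T'\|\ge\|\Pi(T-T')\|=\|\Pi T\|$ for $T'\in V_m$. □

The next lemma bounds the chance of a miss in terms of the Laplacian, whatever direction is being tested.

LEMMA 2.2. *Let $d\ge2$, let $T$ be symmetric of order $m$, and let $w$ have length $m-k$, where $k\ge2$. Then*

$$\|\Pi_{w1}T\|^2\ge\pi_k\big(\|\Pi_wT\|-\|\operatorname{tr}\Pi_wT\|\big)^2,\qquad \pi_k=\frac{k-1}{2k+d-4}.$$

PROOF. The tensor $\Pi_wT$ is symmetric in its last $k$ slots. Regard it as a vector-valued element $f$ of $\mathscr P_k^0$, with components indexed by the earlier slots. Choose coordinates in which the current test direction is the first axis.

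Write $f=\sum_if_i$, where $f_i$ has Hermite degree $k-i$ in $x_1$ and $i$ in the other variables. Let $\Delta'=\Delta-\partial_1^2$. Then

$$\|\Pi_{w1}T\|^2=\sum_i\frac ik\|f_i\|^2,\qquad \|\partial_1^2f\|^2=\sum_i(k-i)(k-i-1)\|f_i\|^2.$$

By (2.2) in dimension $d-1$, we also have $\|\Delta'f\|^2\le\sum_ii(i+d-3)\|f_i\|^2$. The terms quadratic in $i$ cancel on subtraction:

$$(k-i)(k-i-1)-i(i+d-3)=k(k-1)-i(2k+d-4).$$

Let $\alpha,\beta,\gamma$ be the norms of $\partial_1^2f$, $\Delta'f$, $\Delta f$, each divided by $\sqrt{k(k-1)}$. We have shown that

$$\|f\|^2-\pi_k^{-1}\|\Pi_{w1}T\|^2\le\alpha^2-\beta^2.$$

Since $\beta\ge|\alpha-\gamma|$ and $\alpha\le\|f\|$, the right side is at most $2\|f\|\gamma-\gamma^2$. Finally, $\|f\|=\|\Pi_wT\|$ and $\gamma=\|\operatorname{tr}\Pi_wT\|$. □

2.3. *Coalescing directions.* Let $\theta,u$ be an orthonormal basis of $\mathbb R^2$. Denote by $\mathscr C_{u,n}$ the closed span of the functions $H_k(\theta\cdot x)H_j(u\cdot x)$ with $k\ge0$ and $j<n$. Let $C_{u,n}$ be the orthogonal projection onto it.

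LEMMA 2.3. *Every member of $\mathscr C_{u,n}$ is a limit of sums of $n$ ridge polynomials.*

PROOF. Use the directions of $\theta+l\varepsilon u$, $0\le l<n$. For every $m$, the space $V_m$ contains the divided differences of order $j<n$ of the map $t\mapsto(\theta+tu)^{\otimes m}$. For $j\le m$ and $\varepsilon\to0$, the $j$th difference tends to a nonzero multiple of the tensor of $H_{m-j}(\theta\cdot x)H_j(u\cdot x)$. The same directions serve for all $m$, so every finite linear combination of these functions is such a limit. □

**3. Best approximation of harmonic functions.** For harmonic polynomials in the plane, the lower bound of Lemma 2.1 equals the upper bound of Lemma 2.3.

3.1. *The exact error.*

PROOF OF THEOREM 1.1(c). Each $f_{(m)}$ is harmonic, so its normalized tensor $T$ has trace zero. If $w$ leaves $k\ge2$ slots uninspected, then $\operatorname{tr}\Pi_wT=0$ as well. By Lemma 2.2, the conditional probability of a miss at the next slot is at least $\pi_k$, whatever the past.

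Generating the outcomes from independent uniform variables shows that $\#W$ is stochastically at least $Y_{m,d}$. Apply Lemma 2.1 in each degree and add. The resulting bound does not depend on the directions. □

PROOF OF THEOREM 1.1(a). Part (c) gives the lower bound. For the upper bound, use

$$(x_1+ix_2)^m=\sum_j\binom mj i^jH_{m-j}(x_1)H_j(x_2).$$

By rotating coordinates, we can make $f$ a multiple of either the real or the imaginary part. Choose the one that contains the terms with $j\equiv n-1\pmod2$. Its $j$th term carries the fraction $2^{1-m}\binom mj$ of $\|f\|^2$. With $u$ the second axis, Pascal's rule gives

$$\frac{\|C_{u,n}f\|^2}{\|f\|^2}=2^{1-m}\sum_{\substack{j<n\\ j\equiv n-1\ (2)}}\binom mj=2^{1-m}\sum_{j<n}\binom{m-1}j=\mathbb P(B_{m-1}<n).\tag{3.1}$$

Now apply Lemma 2.3. □

REMARK. For a general harmonic $f\in L^2(\Phi_2)$, average $\|f-C_{u,n}f\|^2$ over $u$. Together with (c), this gives

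$$\sum_{m\ge1}\mathbb P(B_{m-1}\ge n)\|f_{(m)}\|^2\le E_n(f)^2\le\sum_{m\ge1}\mathbb P(B_m\ge n)\|f_{(m)}\|^2.$$

Thus $n$ free directions act as a cutoff at degree $2n$, with a transition zone of width about $\sqrt n$. Equally spaced directions cut off at degree $n$.

3.2. *Harmonic polynomials are least favorable.* Fix a degree $m$ and work with transforms. Use the two systems of unitary coordinates

$$s=z_1,\quad t=iz_2;\qquad a=(s+t)/\sqrt2,\quad b=(s-t)/\sqrt2.$$

Let $h_j$ and $e_k$ be the normalized monomials $s^{m-j}t^j$ and $a^kb^{m-k}$. These are orthonormal bases related by a real matrix, and the second is DJ's $J$ basis. Rotation through $\varphi$ multiplies $e_k$ by $e^{i(2k-m)\varphi}$. The harmonic polynomials are spanned by $e_0$ and $e_m$.

Put

$$\rho_m(k)=\|C_{u,n}e_k\|^2=\sum_{j<n}\langle e_k,h_j\rangle^2,$$

which does not depend on $u$. We have $\rho_m(k)=\rho_m(m-k)$ and $\rho_m(0)=\mathbb P(B_m<n)$.

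LEMMA 3.1. *Suppose $\lambda=m-2n+2\ge0$, and let $\beta=\mathbb P(B_m=n-1)$. For $0<k<m$,*

$$\rho_m(k)\ge\mathbb P(B_m<n)+(\lambda-2)\beta/4.$$

PROOF. Consider the operators $U=a\partial_b$, $R=t\partial_s$, $D=s\partial_s-t\partial_t$ and $L=R+R^*$. With $\gamma_k=\sqrt{k(m+1-k)}$, they satisfy

$$2U=D+R-R^*,\quad Ue_{k-1}=\gamma_ke_k,\quad Le_k=(2k-m)e_k,\quad Dh_j=(m-2j)h_j.$$

Let $Q$ be the projection onto $h_{n-1}$. Let $\Gamma$ multiply $h_j$ by $1$, $\frac12$ or $0$ according as $j<n-1$, $j=n-1$ or $j>n-1$. Since $R$ raises $j$ by one,

$$\Gamma R-R\Gamma=-\tfrac12(QR+RQ).$$

Combining this with its adjoint, and using $\Gamma D=D\Gamma$, we get

$$\Gamma U-U\Gamma=-\tfrac14(QL+LQ).\tag{3.2}$$

Put $q_k=\langle\Gamma e_k,e_k\rangle$, $\psi_k=\langle e_k,h_{n-1}\rangle$ and $\alpha_k=\gamma_k\psi_k\psi_{k-1}$, with $\alpha_0=0$. The $(k,k-1)$ entry of (3.2) reads

$$q_k-q_{k-1}=c_k\alpha_k,\qquad c_k=\frac12\Big(\frac1k-\frac1{m+1-k}\Big).$$

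Also $(U+U^*)h_{n-1}=Dh_{n-1}=\lambda h_{n-1}$, which gives

$$\alpha_k+\alpha_{k+1}=\lambda\psi_k^2\ge0.$$

By symmetry we may assume $1\le k\le m/2$. Then $c_1>\dots>c_k>0$, so the alternating sums $\omega_l=c_{l+1}-c_{l+2}+\dots\pm c_k$ are nonnegative. Moreover $\omega_0\ge\frac14$, because $c_1\ge\frac14$ and, when $k\ge2$, also $c_1-c_2\ge\frac14$. Hence

$$q_k-q_0=\sum_{l=0}^{k-1}\omega_l(\alpha_l+\alpha_{l+1})\ge\lambda\psi_0^2/4.$$

It remains to note that $\psi_0^2=\beta$, $q_0=\rho_m(0)-\beta/2$ and $\rho_m(k)\ge q_k$. □

PROOF OF THEOREM 1.1(b). Let $v=\mathbb P(B_{m-1}<n)$, so that $v\le\frac12$. We claim that $\rho_l(k)\ge v$ for all $0\le k\le l\le m$, except possibly when $l=m$ and $k\in\{0,m\}$. There are four cases.

(i) If $l=m$, then $\lambda\ge6$. The lemma gives $\rho_m(k)\ge\mathbb P(B_m<n)+2^{-m}\binom m{n-1}$, while $v=\mathbb P(B_m<n)+2^{-m}\binom{m-1}{n-1}$.

(ii) If $l=m-1$, then $\lambda\ge5$, so $\rho_l(k)\ge\rho_l(0)=v$.

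(iii) If $2n-2\le l\le m-2$, then $\lambda\ge0$, so

$$\rho_l(k)\ge\mathbb P(B_l<n)-\tfrac12\mathbb P(B_l=n-1)=\mathbb P(B_{l+1}<n)\ge v.$$

(iv) If $l<2n-2$, then $\rho_l(k)\ge\frac12$. Indeed, rotation through a right angle shows that $\langle e_k,h_j\rangle^2$ is symmetric under $j\mapsto l-j$.

Now let $h$ be the harmonic part of $f_{(m)}$, and choose $u$ so that (3.1) holds for $h$. Average $\|C_{u,n}f\|^2$ over the $m$ rotations of $u$ through multiples of $\pi/m$. Different degrees are orthogonal. Within a degree, averaging removes the cross term between $e_k$ and $e_{k'}$ unless $m$ divides $k-k'$. So the only surviving cross term belongs to $h$.

These rotations change at most the sign of $h$, which therefore contributes $v\|h\|^2$. By the claim, the other terms contribute at least $v\|f-h\|^2$. One of the rotations thus has $\|C_{u,n}f\|^2\ge v\|f\|^2$, and Lemma 2.3 completes the proof. □

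**4. Ridge approximation of general functions in the plane.** Applied to product tensors, the elimination test shows where a ridge sum can place its energy. In this section $d=2$, and $u_j$ is a unit vector orthogonal to $\theta_j$.

LEMMA 4.1. *If $g$ has the form* (1.1) *and transform $G$, then*

$$|G(z)|^2e^{-|z|^2}\le2\|g\|^2e^{-1/(2\Sigma(z))},\qquad\Sigma(z)=\sum_{j=1}^n|u_j\cdot z|^{-2}.$$

PROOF. The left side never exceeds $\|g\|^2$, so assume $\Sigma(z)<\infty$. Run the test on $(\bar z/|z|)^{\otimes m}$. While $\theta_j$ is being tested, each slot is independently a miss with probability $|u_j\cdot z|^2/|z|^2$.

Let $p_m$ be the probability of fewer than $n$ misses. The tensor of $g_{(m)}$ lies in the kernel of the projection $\Pi$ in Lemma 2.1, so

$$|G_{(m)}(z)|^2\le\|g_{(m)}\|^2\,p_m|z|^{2m}/m!.$$

By the Cauchy–Schwarz inequality,

$$|G(z)|^2e^{-|z|^2}\le\|g\|^2\sum_me^{-|z|^2}\frac{|z|^{2m}}{m!}\,p_m.$$

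Let the slots arrive according to a Poisson process of rate $|z|^2$. The last sum is the probability that the $n$th miss comes after time 1. That miss occurs at time $S=\sum_jZ_j/|u_j\cdot z|^2$, where the $Z_j$ are independent standard exponential variables. By convexity, $\mathbb Ee^{S/(2\Sigma)}\le\mathbb Ee^{Z_1/2}=2$. Markov's inequality finishes the proof. □

Put $\ell=\log M$ and $\mathcal B=\{z:|z|^2\le4M\}$.

LEMMA 4.2. *The set $\Omega=\{z\in\mathcal B:\Sigma(z)>1/(8\ell)\}$ can be covered by tubes of total size at most $Cn\ell^4$.*

PROOF. Let $I_a(z)=\{j:|u_j\cdot z|^2\le a\}$, where $a$ runs over the powers of 2 in $[1,8M]$. For $z\in\Omega$, either $I_1(z)$ is nonempty or $\Sigma(z)\le\sum_a2|I_a(z)|/a$. In both cases some $a$ satisfies

$$|I_a(z)|\ge ca/\ell^2.\tag{4.1}$$

Fix $a$ and a shell $R\le|z|\le2R$. Among the points of the shell that satisfy (4.1), choose a maximal family $z_1,\dots,z_k$ whose sets $I_a(z_i)$ are disjoint. Then $k\le n\ell^2/(ca)$. Pick $j_i\in I_a(z_i)$ for each $i$.

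Any other point $z$ of the shell satisfying (4.1) has an index $j\in I_a(z)\cap I_a(z_i)$ for some $i$. If $\varphi$ is the angle between $u_j$ and $u_{j_i}$, Cramer's rule gives

$$|\sin\varphi|\,|z_i|\le|u_j\cdot z_i|+|u_{j_i}\cdot z_i|\le2\sqrt a.$$

Therefore $|u_{j_i}\cdot z|\le|u_j\cdot z|+|\sin\varphi|\,|z|\le5\sqrt a$. So $k$ tubes of size $25a$ cover these points, at a total size of at most $Cn\ell^2$.

Add over the $O(\ell)$ values of $a$ and the $O(\ell)$ dyadic shells with $R\ge1$. One more tube of size 1 covers $|z|\le1$. □

PROOF OF THEOREM 1.2. For a unit element of $\mathscr P_m^0$, the variable $|z|^2$ has the gamma law of shape $m+2$ under $\nu$. Different degrees are orthogonal on every sphere. Hence a polynomial $g$ of degree at most $M$ satisfies

$$\nu_g(\mathcal B^c)\le2^{M+2}e^{-2M}\|g\|^2\le4M^{-2}\|g\|^2.\tag{4.2}$$

For the first inequality, take an $n$-term sum $g_0$ with $\|f-g_0\|\le1$, and let $g=P_Mg_0$. This is again an $n$-term sum, with $\|g\|\le2$ and $\|f-g\|\le\|f-g_0\|+\delta$. By Lemma 4.1, the density of $\nu_g$ is $O(M^{-4})$ on $\mathcal B\setminus\Omega$. The volume of $\mathcal B$ is $O(M^2)$. With (4.2), this gives

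$$\nu_f(\Omega^c)^{1/2}\le\|f-g\|+\nu_g(\Omega^c)^{1/2}\le\|f-g_0\|+C\delta.$$

Now use Lemma 4.2 and take the infimum over $g_0$.

For the second inequality, take tubes with normals $u_j$ and sizes $a_j$, where $\sum a_j\le n$. Let $A$ be the intersection of their union with $\mathcal B$. By (4.2), $\nu_f(\mathcal B^c)^{1/2}\le2\delta$.

The functions $k_z(x)=\exp(\bar z\cdot x-\bar z\cdot\bar z/2-|z|^2/2)$ have norm 1, and $f\mapsto\langle f,k_z\rangle$ is an isometry into $L^2(\pi^{-2}dz)$. Its adjoint is a contraction, so

$$f_A=\pi^{-2}\int_A\langle f,k_z\rangle k_z\,dz\qquad\text{satisfies}\qquad\|f-f_A\|^2\le\nu_f(A^c).$$

The energy of $k_z$ is distributed over the Hermite degrees in $u_j\cdot x$ according to the Poisson law with mean $|u_j\cdot z|^2$. Put $n_j=\lceil2a_j+6\ell\rceil$. For $z$ in the $j$th tube, Markov's inequality gives

$$\|k_z-C_{u_j,n_j}k_z\|^2\le e^{a_j}2^{-n_j}\le M^{-4}.$$

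Also $\int_A|\langle f,k_z\rangle|\,dz\le CM$. Thus $f_A$ is within $C/M$ of $\sum_j\mathscr C_{u_j,n_j}$. By Lemma 2.3, members of this space are limits of ridge sums with $\sum n_j\le9n\ell$ terms. This proves the second inequality.

For the last assertion, take $M$ to be an arbitrarily large fixed power of $n$. □

REMARK. A tube of size $a$ lies over the frequency strip $|u\cdot\xi|\le\sqrt a$. At frequency $|\xi|=R$, tubes of total size $n$ therefore occupy angular measure $O(n/R)$. This is a precise form of the angular concentration that DJ (Section 10) expected fast rates to require. Concentration in frequency is only part of the condition, since a tube also constrains the location $\eta$.

**5. Kernel smoothing and Laplacian smoothness.** Kernels gain when the second derivatives of $f$ cancel in $\Delta f$. The following Bernstein-type inequality shows that this cannot happen in a ridge sum whose degree is well above twice its number of terms.

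PROPOSITION 5.1. *Let $d,m\ge2$, and let $g\in\mathscr P_m^0$ be a sum of $n$ ridge functions. Then*

$$\left|\frac{\|\Delta g\|}{\sqrt{m(m-1)}}-\|g\|\right|\le\left(\frac{n-1}{\mathbb EY_{m,d}}\right)^{1/2}\|g\|.$$

PROOF. Let $T$ be the tensor of $g$, normalized to have norm 1. By Lemma 2.1, $\#W\le n-1$ with probability one under $\mathbb P_T$.

Fix $k\ge2$. Summing over words $w$ of length $m-k$,

$$\sum_w\|\Pi_wT\|^2=1,\qquad\sum_w\|\operatorname{tr}\Pi_wT\|^2=\|\operatorname{tr}T\|^2.$$

By Lemma 2.2 and the triangle inequality in $\ell^2$, the probability of a miss at slot $m-k+1$ is at least $\pi_k(1-\|\operatorname{tr}T\|)^2$. Add over $2\le k\le m$, and use $\sum\pi_k=\mathbb EY_{m,d}$. □

REMARK. Since $g$ depends on at most $n$ linear forms, $d$ may be replaced by $\max(n,2)$. Then $\mathbb EY_{m,d}\ge(m-n)/3$. So the right side is at most $\|g\|/2$ once $m\ge13n$, in every dimension.

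PROOF OF THEOREM 1.3. In the plane $\mathbb EY_{m,2}=(m-1)/2$. For an $n$-term sum $g$ and $m\ge3n$, the proposition gives $\|\Delta g_{(m)}\|\ge m\|g_{(m)}\|/7$. The function $\Delta g_{(m)}$ is a ridge sum with the same directions, so we may iterate:

$$\|g_{(m)}\|\le C(r)\,m^{-r}\|\Delta^rg_{(m)}\|,\qquad m\ge3n+2r.$$

Let $v$ and $\Delta^rv$ be in $L^2(\Phi_2)$. By (2.2),

$$m^{-r}\|\Delta^rg_{(m)}\|\le\|g_{(m)}-v_{(m)}\|+n^{-r}\|\Delta^rv_{(m)}\|.$$

Sum the squares over $m>3n+2r$, and take the infimum over $g$. This yields

$$\|f-P_{3n+2r}f\|\le C(r)\{E_n(f)+\|f-v\|+n^{-r}\|\Delta^rv\|\}.\tag{5.1}$$

For $v$ we take the usual Steklov mean of semigroup theory [Butzer and Berens (1967)]. We may assume that $b=b(f,n^{-1/2})$ is finite. Let $S$ be a sum of $r$ independent uniform variables on $[0,1/(rn)]$, and put

$$v=\mathbb E\,K_{\sqrt S}f=\sum_{j=1}^r(-1)^{j+1}\binom rj\,\mathbb E\,\mathcal S_{jS}f.$$

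All variances here are at most $r/n\le1$, so the convolutions converge absolutely. Minkowski's inequality gives $\|f-v\|\le b$. Integrating the heat equation in each of the $r$ uniform variables gives, in the sense of distributions,

$$(\Delta/2)^r\,\mathbb E\,\mathcal S_{jS}f=(rn/j)^r(\mathcal S_{j/(rn)}-I)^rf.$$

Hence $n^{-r}\|\Delta^rv\|\le C(r)b$, and (5.1) gives (1.4).

Now suppose that both methods have $d^*<2$ at $f$. Then both have squared error $O(N^{-\rho})$ for some $\rho>p^*(f)/2$.

A ridge sum of complexity at most $n^2$ has at most $n$ terms or has degree at most $n$. In the second case it belongs to $\mathscr C_{u,n+1}$. So $E_{n+1}(f)^2\le\mathcal E_{n^2}(f)^2=O(n^{-2\rho})$. For the kernel, $N=\sigma^{-4}$ gives $b(f,n^{-1/2})^2=O(n^{-2\rho})$.

By (1.4), $\|f-P_mf\|^2=O(m^{-2\rho})$. This forces $p^*(f)\ge2\rho$, a contradiction. □

**6. Higher dimensions.** A general polynomial of degree $m$ calls for order $m^{d-1}$ directions. In the plane this is also the order of the threshold $m/2$, which is why the duality holds there. For $d\ge3$ the two orders differ, and suitably placed directions can exploit the difference. Constants in this section may depend on $d$, $p$ and $r$.

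LEMMA 6.1. *Let $d\ge3$ and $J\ge1$. Every real polynomial $f$ of degree at most $m$ with $\Delta^Jf=0$ is a limit of sums of at most $(2J+1)\binom{m+d-2}{d-2}$ ridge polynomials of degree at most $m$.*

PROOF. We work with transforms, which are real polynomials. For $\varepsilon\ne0$, let

$$Q_\varepsilon(z)=z_1(z\cdot z)^J-\varepsilon z_2^{2J+1}.$$

As a polynomial in $z_2$, it has leading coefficient $-\varepsilon$, and all other coefficients are divisible by $z_1$. Its constant coefficient $z_1(z_1^2+z_3^2+\dots+z_d^2)^J$ is not divisible by $z_1^2$, *because* $d\ge3$. By Eisenstein's criterion, $Q_\varepsilon$ is irreducible. It changes sign on $\mathbb R^d$, since its degree is odd.

An irreducible real polynomial that changes sign divides every polynomial vanishing on its real zero set [Bochnak, Coste and Roy (1998), Theorem 4.5.1]. Now a form $P$ of degree $k$ has inner product $k!\,P(\theta)$ with $(\theta\cdot z)^k$. Therefore the orthogonal complement of

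$$\operatorname{span}\{(\theta\cdot z)^k:\theta\in\mathbb R^d,\ Q_\varepsilon(\theta)=0\}$$

consists of the multiples of $Q_\varepsilon$. Equivalently, this span is the kernel of $Q_\varepsilon(\partial)$ in degree $k$.

For $k=m$, choose directions that give a basis of this kernel. Their number is the dimension of the forms of degree $m$ minus that of the forms of degree $m-2J-1$, which is at most $(2J+1)\binom{m+d-2}{d-2}$. The same directions span the kernel in each degree $k<m$. Indeed, if a form $P$ of degree $k$ vanishes at them, then $Q_\varepsilon$ divides $z_1^{m-k}P$, and hence divides $P$.

Multiplication by $Q_\varepsilon$ is injective, also at $\varepsilon=0$. So in each degree the orthogonal projection onto $\ker Q_\varepsilon(\partial)$ is continuous at $\varepsilon=0$. Since $Q_0(\partial)=\partial_1\Delta^J$ annihilates every homogeneous part of $F$, the projections of $F$ converge to $F$. □

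The matching lower bound uses the classical device of viewing a tensor as a matrix.

LEMMA 6.2. *Let $m$ be even. Every real subspace $\mathscr W\subset\mathscr P_m^0$ of dimension $D\ge1$ contains an $f$ with $\|f\|=1$ and*

$$E_n(f)^2\ge1-(3\cdot2^{d-1}n/D)^{1/2}.$$

PROOF. Regard real symmetric tensors of order $m$ as symmetric matrices acting on the symmetric tensors of order $m/2$. Members of $V_m$ then have rank at most $n$.

The sum of the squares of a full orthonormal basis is the partial trace of the symmetrizer. By Schur's lemma for the unitary group, it is a multiple of the identity. Taking traces, the multiple is $\dim\mathscr P_m^0/\dim\mathscr P_{m/2}^0\le2^{d-1}$.

So if $T_1,\dots,T_D$ is an orthonormal basis of $\mathscr W$, the matrix $\Lambda=\sum T_i^2$ has trace $D$ and satisfies $\Lambda\le2^{d-1}I$. Let $T=D^{-1/2}\sum\pm T_i$, with independent random signs. Since $\operatorname{Tr}(T_iT_jT_iT_j)\le\operatorname{Tr}(T_i^2T_j^2)$,

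$$\mathbb E\operatorname{Tr}T^4\le3D^{-2}\operatorname{Tr}\Lambda^2\le3\cdot2^{d-1}/D.$$

Fix signs for which this bound holds. The $n$ largest squared eigenvalues of $T$ add up to at most $(n\operatorname{Tr}T^4)^{1/2}$. Apply the Eckart–Young theorem. □

PROOF OF THEOREM 1.4. For $d=2$, the polynomial $P_Mf$ is a sum of $M+1$ ridge polynomials of degree at most $M$, which gives the upper bound. For the lower bound, take a harmonic $f\in\mathscr P_m^0$ of norm $(1+m)^{-p/2}$. A ridge sum of complexity at most $m^2/2$ has degree below $m$ or has at most $m/2$ terms. By (1.2), its squared error is at least $\|f\|^2/2$.

Now let $d\ge3$, and put $\kappa=p/r\in[1,2]$. Iterating (2.1) gives, for $v\in\mathscr H_{m,j}$,

$$\|\Delta^rv\|^2\le C(jm)^r\|v\|^2,\qquad\text{and}\qquad\|\Delta^rv\|^2\ge(jm/2)^r\|v\|^2\ \text{ if }j\ge2r.\tag{6.1}$$

The images under $\Delta^r$ of different spaces $\mathscr H_{m,j}$ are orthogonal.

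*Upper bound.* Let $f\in\mathscr L_{pr}$, and let $M\ge2$ be a power of 2. Discard all degrees above $M$. For $K=1,2,4,\dots,M$ and $K/2<m\le K$, discard also the components in $\mathscr H_{m,j}$ with

$$j\ge J_K=2r\lceil M^\kappa/K\rceil.$$

By (6.1), the total squared error is $O(M^{-p})$.

What remains of block $K$ is annihilated by $\Delta^{J_K}$. By Lemma 6.1, it needs at most $CJ_KK^{d-2}\le CM^{\kappa+d-3}$ directions. The constant term of $f$ can be added to any ridge function. The total complexity is $O(M^{\kappa+d-2}\log M)$, as required.

*Lower bound.* Let $\mathscr W_m$ be the sum of the spaces $\mathscr H_{m,j}$ with $j<m^{\kappa-1}/4$. Each of these has dimension at least $cm^{d-2}$, so $\dim\mathscr W_m\ge cm^{\kappa+d-3}$. By (6.1), $\mathscr L_{pr}$ contains the ball of radius $cm^{-p/2}$ in $\mathscr W_m$.

For even $m$, Lemma 6.2 gives an element on the boundary of this ball whose approximation with relative error $\frac12$ needs at least $cm^{\kappa+d-3}$ terms. It also needs degree at least $m$. Taking $m$ of order $N^{1/(\kappa+d-2)}$ proves the lower bound.

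*Linear spaces.* By the same estimate, $\mathscr L_{pr}$ contains a ball of radius $cM^{-p/2}$ in $\bigoplus_{M/2<m\le M}\mathscr W_m$. This space has dimension at least $cM^{\kappa+d-2}$. Any space of smaller dimension is orthogonal to some point on the boundary of that ball. □

In particular, let $f$ be harmonic on $\mathbb R^d$, with $d\ge3$ and $0<p^*(f)<\infty$. Kernels reproduce $f$ exactly, and Lemma 6.1 with $J=1$ shows that PPR has $d^*\le d-1$ at $f$. Both methods gain.

**7. Cautionary notes.**

*Approximation and estimation.* These are results on bias. The lower bounds apply to any estimator whose output has the form (1.1). The upper bounds assert only that good approximations exist, and these may rely on heavy cancellation. By (1.2) with $n=1$, a homogeneous harmonic polynomial of degree $m$ in the plane has correlation at most $2^{(1-m)/2}$ with each ridge function. So in any good fit, $\sum\|g_i\|$ is at least of order $2^{m/2}\|f\|$. We do not claim that a practical algorithm finds such fits.

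*Other measures.* Oskolkov's theorem shows that the linear threshold in Theorem 1.1 fails on the disc. DJ asked what happens under heavier tails, and a partial answer is immediate. Let the design be a scale mixture of isotropic Gaussians with a finite moment of order $2m$. Let $f$ be harmonic and homogeneous of degree $m$. Conditioning on the scale in Theorem 1.1(c) shows that the relative squared error is still at least $\mathbb P(Y_{m,d}\ge n)$. This covers spherical Student distributions with more than $2m$ degrees of freedom.

**8. Further and related work.**

*Open questions.* We have not determined the least favorable polynomial when $m<2n+4$, or the right power of the logarithm in Theorem 1.2. Nor do we have an analog of that theorem for $d\ge3$. Lemma 6.1 suggests that it must involve neighborhoods of complex algebraic varieties as well as of lines.

*Lower bounds for ridge sums.* Maiorov (1999) found the worst-case order of approximation with free directions over Sobolev classes on the ball; see Geuchen, Salanevich, Schavemaker and Voigtlaender (2024) for extensions. Tubes in frequency appear in Eldan and Shamir (2016), for a design whose density has a band-limited square root. Under Gaussian measure, Bortolotto, Ganacim and Oliveira (2026) prove lower bounds for radial targets when the terms have bounded norm. Diakonikolas and Kane (2024) bound the tensors $\sum c_i\theta_i^{\otimes m}$ of high order by those of low order; Proposition 5.1 compares two neighboring orders of the same parity.

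*Sources of the methods.* The test of Section 2 has the same form as the sequential nulling receivers of quantum optics [Bondurant (1993); Nair, Guha and Tan (2014)]. It can also be read as a quantitative version of the substitution method for tensor rank. Its use here rests on Lemma 2.2, which makes the chance of a miss independent of the unknown directions. The correspondence between spans of ridge monomials and forms vanishing at their directions, used in Lemma 6.1, is classical; see Pinkus (2015).
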